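# Exact Radius Thresholds for Unnormalized Sharpness-Aware Unfolding Networks with Tied Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Deep Unfolding Networks (SADUNs) perturb each layer by the previous denoising residual, scaled by a radius $\rho$. Their existing guarantee covers the $\ell_1$ prior and an unspecified small radius. We determine how large the radius can be for linear inverse problems, when the perturbation is unnormalized and all layers share one denoiser and one data step (half-quadratic splitting, or a gradient step below $1/L$). For $\ell$-Lipschitz conservative denoisers, the fixed-point residual always vanishes below $\rho=\min\{1,(\ell+1)/(2\ell-2)\}$ and can fail to vanish above it. Without any continuity assumption the threshold is $1/2$. This covers the proximal maps of all nonnegative priors and all Gaussian MMSE denoisers. For $\tau$-averaged denoisers with $\tau\ge1/2$, the threshold is $(1-\tau)/(2\tau)$. For each $\rho\in(1/2,1)$ we also construct a convex prior whose network converges on every input, although its Lipschitz constant grows exponentially with depth. The main tool is an energy that compares layers two steps apart.

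## 1 Introduction

A linear inverse problem asks for a signal $x$ from measurements $y\approx Ax$. Iterative solvers alternate a data step with a step that enforces a prior, and deep unfolding networks (DUNs) turn these iterations into layers (Gregor & LeCun, 2010).

Convergence theory for such schemes falls into three groups. With **sparse priors**, learned weights give linear convergence (Chen et al., 2018). With **averaged denoisers**, convergence follows from fixed-point theory (Sun et al., 2019). With **denoisers derived from a potential**, it follows from descent of a possibly nonconvex objective (Xu et al., 2020; Hurault et al., 2022).

The SADUN paper (Anonymous, n.d.) adds Sharpness-Aware Minimization (SAM; Foret et al., 2021) to an existing DUN. It perturbs each layer along the residual of the previous proximal step, which costs no extra gradient. The framework is intended for black-box priors, with the radius $\rho$ chosen by fine-tuning or grid search. Its theorem, however, concerns soft thresholding with an incoherent matrix and a sufficiently small $\rho$, and the proof masks the perturbation. We ask how far the prior can be generalized and the radius enlarged.

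Table 1 gives the answer for tied layers, unnormalized perturbations and the two standard data steps (Assumption 1).

**Table 1:** Critical radii under Assumption 1. The last row assumes that the original DUN has a fixed point.

| Denoiser class | Critical radius | Failure just above it |
|---|---|---|
| Conservative, $\ell$-Lipschitz, $1\le\ell\le3$ | $1$ | a scalar LASSO |
| Conservative, $\ell$-Lipschitz, $3<\ell<\infty$ | $\frac{\ell+1}{2(\ell-1)}$ | a two-cycle |
| Conservative, possibly discontinuous | $1/2$ | a two-cycle |
| $\tau$-averaged, $1/2\le\tau\le1$ | $\frac{1-\tau}{2\tau}$ | exponential divergence |

In this setting, our contributions are the following.

- **Exact thresholds.** Each entry has a convergence proof and a matching counterexample that starts from the usual zero state. Every $\rho<1/2$ is safe for hard thresholding, rank projection and Gaussian MMSE denoising.
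- **A period-two theorem.** Let $\rho<1$ and let the denoiser be conservative. If it is Lipschitz, or the associated objective is coercive, then the distance between outputs two layers apart tends to zero.
- **Convergence without stability.** For convex priors, the Lipschitz constant of the network grows at most linearly with depth when $\rho\le1/2$. For every larger radius it can grow exponentially, even though convergence persists for $\rho<1$.

Two shorter results go outside this setting. Section 2.4 removes the mask, the incoherence and the small radius from the unnormalized sparse recovery guarantee, assuming the null space property. Section 6 locates the critical normalized radius for firmly nonexpansive denoisers up to a constant factor.

## 2 Background and Preliminaries

Unmarked norms are Euclidean. For $Q\succeq0$ we write $\langle u,v\rangle_Q=u^\top Qv$ and $\|u\|_Q^2=\langle u,u\rangle_Q$.

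### 2.1 Data Fidelity Modules

Let $A\in\mathbb R^{m\times n}$. The data step is $P(z)=z-W(Az-y)$, with one of two choices of $W$:

- ISTA uses $W=\alpha A^\top$, where $0<\alpha<1/L$ and $L=\|A\|^2$.
- Half-quadratic splitting (HQS) uses $W=\alpha(I+\alpha A^\top A)^{-1}A^\top$, where $\alpha>0$.

In both cases $M=I-WA$ is symmetric and $0\prec M\preceq I$. Fix a least-squares solution $x^\circ$ and put

$$J=M^{-1},\qquad N=J-I\succeq0,\qquad h(x)=\tfrac12\|x-x^\circ\|_N^2.$$

Then $P(z)=x^\circ+M(z-x^\circ)=\operatorname{prox}_h(z)$. Also $\ker N=\ker A$ and $Nx^\circ=JWy$.

### 2.2 Proximal Operators and Black-Box Priors

**Definition 1 (Conservative denoiser).** A map $D:\mathbb R^n\to\mathbb R^n$ is *conservative* if there is a function $e:\mathbb R^n\to[0,\infty)$ such that

$$e(u)\le e(v)+\langle v-D(v),u-v\rangle+\tfrac12\|u-v\|^2\quad\text{for all }u,v. \tag{1}$$

For $1\le\ell<\infty$, let $\mathcal C_\ell$ be the class of $\ell$-Lipschitz conservative maps. Let $\mathcal C_\infty$ be the class of all conservative maps.

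Inequality (1) says that $D(v)$ is a subgradient at $v$ of $\phi=\frac12\|\cdot\|^2-e$, which is therefore convex. There are three standard examples.

- Any selection of $\operatorname{prox}_g$ with $g\ge0$, convex or not, is conservative. Here $e$ is the Moreau envelope, and convex $g$ gives $\ell=1$.
- The Gaussian MMSE denoiser of any random vector $Z$ is conservative, with $e(v)=-\sigma^2\log\mathbb E\exp(-\|v-Z\|^2/2\sigma^2)$. Indeed, $\phi$ is then a scaled log-Laplace transform whose gradient is the posterior mean (cf. Gribonval, 2011).
- A gradient-step denoiser $I-\nabla e$, with $e\ge0$ and $\nabla e$ 1-Lipschitz, lies in $\mathcal C_2$ (cf. Hurault et al., 2022).

**Property 1.** *If $D\in\mathcal C_\ell$, then $e(v)\ge\frac12\|v-D(v)\|^2$. Moreover, with $1/\infty=0$,*

$$e(u)-e(v)\le\langle v-D(v),u-v\rangle+\tfrac12\|u-v\|^2-\tfrac1{2\ell}\|D(u)-D(v)\|^2. \tag{2}$$

The first claim is (1) with $u=D(v)$. The second is the inequality $\phi(u)\ge\phi(v)+\langle\nabla\phi(v),u-v\rangle+\frac1{2\ell}\|\nabla\phi(u)-\nabla\phi(v)\|^2$ for convex $\ell$-smooth functions (Nesterov, 2004, Theorem 2.1.5).

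**Definition 2 (Averaged denoiser).** A map $D$ is *$\tau$-averaged* if $D=(1-\tau)I+\tau Q$ for a nonexpansive $Q$. Equivalently (Bauschke & Combettes, 2017), with $\kappa=(1-\tau)/\tau$,

$$\|D(u)-D(v)\|^2+\kappa\|(u-D(u))-(v-D(v))\|^2\le\|u-v\|^2. \tag{3}$$

The case $\tau=1/2$ is called *firmly nonexpansive*. It includes all convex proximal maps.

### 2.3 Sharpness-Aware Unfolding

A SADUN layer maps the state $(x_t,r_{t-1})$ to $(x_{t+1},r_t)$ by

$$\begin{aligned}
\epsilon_t&=\rho\Big(1-\beta+\frac{\beta}{\|r_{t-1}\|}\Big)r_{t-1}, & z_t&=x_t+\epsilon_t, & v_t&=P(z_t),\\
p_t&=D(v_t), & x_{t+1}&=p_t-\epsilon_t, & r_t&=v_t-p_t,
\end{aligned}\tag{4}$$

where $\epsilon_t=0$ if $r_{t-1}=0$. The *zero state* is $x_0=r_{-1}=0$. The weight $\beta\in[0,1]$ comes from Unified SAM (Oikonomou & Loizou, 2025), and $\beta=0$ is the unnormalized rule.

These are Eqs. (14) and (16) of the SADUN paper, with the residual scaled as in its Eq. (7). Its pseudocode differs from those equations by a sign and a repeated $\epsilon_t$. We follow the equations.

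Observe that

$$x_t-x_{t+1}=z_t-D(P(z_t)). \tag{5}$$

Thus the change in the output equals the fixed-point residual of the original DUN at $z_t$. We say that the network **settles** if this residual tends to zero.

Recycling a gradient is not always harmless. Xie et al. (2024) observe that normalized SAM with a recycled gradient fails even on $\|x\|^2$, and they keep a second gradient evaluation to obtain convergence.

### 2.4 Vanishing Thresholds Hide the Radius

Noiseless sparse coding with decaying thresholds places no limit on $\rho$. Recall that $A$ has the *null space property* of order $s$ if $\|u_S\|_1<\|u_{S^c}\|_1$ whenever $0\ne u\in\ker A$ and $|S|\le s$.

**Proposition 1.** *Let $A$ have the null space property of order $s$, let $\beta=0$, and let $\rho,B>0$. There are $\theta_0>0$ and $\gamma\in(0,1)$ with the following property. Run (4) from the zero state, with soft thresholding at level $\theta_0\gamma^t$ in layer $t$. Then for every $s$-sparse $x^\star$ with $\|x^\star\|_\infty\le B$ and $y=Ax^\star$,*

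$$\|x_t-x^\star\|\le\sqrt s\,B\,\gamma^t.$$

The proof (Appendix A.4) combines geometric step decay (Goffin, 1977) with the sharp growth implied by the null space property (Roulet et al., 2020). We do not claim a better rate constant than the SADUN paper. The proof uses only that $\epsilon_t$ shrinks with the threshold, so it is blind to the direction of the perturbation. To see the effect of the feedback itself, we now keep the denoiser fixed.

## 3 A Lagged Gradient Form of Sharpness-Aware Unfolding

### 3.1 A Change of Variables

For $\beta=0$ and $t\ge0$, the layer (4) gives

$$z_{t+1}=p_t+\rho(r_t-r_{t-1})=v_t-(1-\rho)r_t-\rho r_{t-1}. \tag{6}$$

**Lemma 1.** *Let $\beta=0$ and $0<\rho<1$. Every trajectory has a sequence $(X_t)_{t\ge-1}$, with differences $d_t=X_t-X_{t-1}$, such that*

$$X_{t+1}=P(X_t-r_t)\quad(t\ge-1),\qquad v_t=X_t-\rho d_t\quad(t\ge0). \tag{7}$$

*Consequently, for $t\ge0$,*

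$$\begin{aligned}
r_t&=-d_{t+1}-N(X_{t+1}-x^\circ),\\
p_t&=JX_{t+1}-\rho d_t-Nx^\circ,\\
x_{t+1}&=JX_{t+1}+\rho NX_t-(1+\rho)Nx^\circ.
\end{aligned}\tag{8}$$

*Proof.* The matrix $(1-\rho)M+\rho I$ is invertible, so we can solve $(1-\rho)P(X_{-1}-r_{-1})+\rho X_{-1}=v_0$ for $X_{-1}$. Define the later $X_t$ by the first equation in (7).

Suppose that $v_t=(1-\rho)X_t+\rho X_{t-1}$, as holds for $t=0$. By (6),

$$z_{t+1}=(1-\rho)(X_t-r_t)+\rho(X_{t-1}-r_{t-1}).$$

Since $P$ is affine, $v_{t+1}=(1-\rho)X_{t+1}+\rho X_t$. This proves (7). Inverting $P$ gives the formula for $r_t$, also for $t=-1$. The other two formulas follow from $p_t=v_t-r_t$ and $x_{t+1}=p_t-\rho r_{t-1}$. ∎

### 3.2 Comparing Layers Two Steps Apart

For $D\in\mathcal C_\ell$ with $\ell<\infty$, Lemma 1 reads

$$X_{t+1}=\operatorname{prox}_h\big(X_t-\nabla e(X_t-\rho d_t)\big).$$

This is proximal gradient descent on $e+h$, with the gradient taken behind the current point, much as in Momentum-SAM (Becker et al., 2024). Reflected splitting methods have the same form with $\rho=-1$ (Malitsky & Tam, 2020; Cevher & Vũ, 2021). Lemma 1 parallels the known coincidence of those methods in linear cases.

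The usual analysis of inertial methods compares consecutive iterates (e.g., Liang et al., 2016). With $\Lambda=\max\{1,\ell-1\}$, it bounds the change in $e+h$ by $-\frac12\|d_{t+1}\|^2+\rho\Lambda\|d_t\|\|d_{t+1}\|$. This certifies only $\rho<1/(2\Lambda)$, which is half the true range for convex priors and vanishes as $\ell\to\infty$.

We instead compare $v_t$ with $v_{t-2}$. Two-step energies underlie the period-two theorems for symmetric neural networks (Goles & Olivos, 1980; Marcus & Westervelt, 1989), and the latter work also excludes two-cycles by a gain condition. Inequalities between nonadjacent iterates are likewise the basis of Zames–Falb multipliers (Zames & Falb, 1968; Lessard et al., 2016). Our contribution is an energy for (4) that reaches the exact thresholds.

## 4 Theoretical Results

**Assumption 1 (Tied, unnormalized layers).** All layers of (4) use $\beta=0$, the same radius $\rho>0$, the same denoiser $D$, and the same data module $P$ from Section 2.1.

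The convergence statements below hold for every $A$, $y$ and initial state. The counterexamples start from the zero state and exist for both data modules. Define

$$\rho^\star(\ell)=\begin{cases}1,&1\le\ell\le3,\\[2pt] \dfrac{\ell+1}{2(\ell-1)},&3<\ell<\infty,\\[6pt] 1/2,&\ell=\infty.\end{cases}$$

**Theorem 1 (Conservative denoisers).** *Let Assumption 1 hold and let $1\le\ell\le\infty$.*

*(a) If $D\in\mathcal C_\ell$ and $\rho<\rho^\star(\ell)$, then $\sum_t\|x_{t+1}-x_t\|^2<\infty$. In particular, the network settles.*

*(b) Let $D\in\mathcal C_\ell$ and $\rho<1$. If $\ell<\infty$ or $e+h$ is coercive, then $x_{t+2}-x_t\to0$.*

*(c) For every $\rho>\rho^\star(\ell)$, some scalar instance with $D\in\mathcal C_\ell$ does not settle.*

We make no claim at $\rho=\rho^\star(\ell)$. The next theorem shows that having a potential matters more than having a small Lipschitz constant. A nonexpansive denoiser has no universally safe positive radius, whereas a discontinuous conservative one does.

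**Theorem 2 (Averaged denoisers).** *Let Assumption 1 hold and let $1/2\le\tau\le1$.*

*(a) Let $D$ be $\tau$-averaged and $\rho\le(1-\tau)/(2\tau)$. If $D\circ P$ has a fixed point, then $z_t$ converges to one, and $x_t$ converges. Whether or not a fixed point exists, the map $y\mapsto x_T$ from the zero state is $CT$-Lipschitz, where $C$ depends only on $A$, $W$ and $\rho$.*

*(b) For every $\rho>(1-\tau)/(2\tau)$, there is an instance on $\mathbb R^2$ with a linear $\tau$-averaged denoiser for which $\|x_t\|$ grows exponentially.*

Convex proximal maps belong to both classes, and the two thresholds govern different properties.

**Theorem 3 (Convex priors).** *Let Assumption 1 hold with $D=\operatorname{prox}_g$, where $g\ge0$ is proper, closed and convex.*

*(a) If $\rho<1$ and $D\circ P$ has a fixed point, then $z_t$ converges to one, and $x_t$ converges.*

*(b) For every $\rho>1/2$, there are such a prior $g$ on $\mathbb R^2$, a data module with $A=I$, and $\lambda>1$ such that, from the zero state, $y\mapsto x_T$ has Lipschitz constant $\Omega(\lambda^T)$. The instance does not depend on $T$. If $\rho<1$, this network converges for every $y$.*

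The parts (a), and Theorem 1(b), are proved in Appendices A.1–A.3. The remaining parts are proved next.

## 5 Counterexamples

Take $A=I$. By choosing $\alpha$ and $y$, either data module realizes $P(z)=\nu z+b$ for any $\nu\in(0,1)$ and any $b$. Here $b=(1-\nu)y$.

### 5.1 Sparse Coding (LASSO)

This example proves Theorem 1(c) for $\rho>1$. Choose $\nu$ with $\nu\rho>1$. Let $D\in\mathcal C_1$ be soft thresholding at level $\theta$, and let $0<b<\theta$. Then $D\circ P$ is a contraction with fixed point $0$.

Suppose that the network settles. By (5), $z_t\to0$. For large $t$ we then have $p_t=0$ and $r_t=\nu z_t+b$, so (6) becomes

$$z_{t+1}=\nu\rho(z_t-z_{t-1}).$$

Both roots of $\lambda^2-\nu\rho\lambda+\nu\rho$ lie outside the unit circle. Indeed, nonreal roots have squared modulus $\nu\rho$, and real roots satisfy $\lambda_1+\lambda_2\ge4$ and $(\lambda_1-1)(\lambda_2-1)=1$. Hence $z_t=0$ for all large $t$.

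If $z_{t+1}=z_t=0$, then $p_t=0$ and $r_t=b$, so (6) gives $r_{t-1}=b$. For $t\ge1$, the inequality $0<b<\theta$ then forces $v_{t-1}=b$, and so $z_{t-1}=0$. Backward induction yields $r_{-1}=b\ne0$, a contradiction. ∎

### 5.2 An MMSE Denoiser with a Two-Cycle

This example proves Theorem 1(c) for $\rho^\star(\ell)<\rho\le1$. In this range, $\rho>1/2$ and $(1+2\rho)/(2\rho-1)<\ell$. Choose $\nu$ close to $1$ and a finite $a$ such that

$$c:=\frac{1/\nu+2\rho}{2\rho-1}<a\le\ell.$$

Since $a>c$, some $u>0$ satisfies $\tanh(au)=cu$. Set

$$c_2=-u/\nu,\qquad c_1=c_2-(c-1)u,\qquad b=c_1+u,\qquad D(v)=c_2+\tanh(a(v-c_1)).$$

This is the MMSE denoiser at noise variance $1/a$ for a prior on $\{c_2+1,c_2-1\}$ with log-odds $2a(c_2-c_1)$. Thus $D\in\mathcal C_\ell$. Using $2\rho(c-1)-c=1/\nu$, the first two layers are as follows.

| $t$ | $z_t$ | $v_t$ | $p_t$ | $r_t$ | $x_{t+1}$ |
|---|---|---|---|---|---|
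| $0$ | $0$ | $c_1+u$ | $c_2+cu$ | $-2(c-1)u$ | $(c-1/\nu)u$ |
| $1$ | $-2u/\nu$ | $c_1-u$ | $c_2-cu$ | $0$ | $0$ |

The network has returned to the zero state. Since $c>1/\nu$, its output alternates between two distinct values. ∎

### 5.3 An Averaged Rotation

This example proves Theorem 2(b). Identify $\mathbb R^2$ with $\mathbb C$, let $b\ne0$, and let $D(v)=(1-k)v$ for some $k\in\mathbb C$. Put $v_{-2}=v_{-1}=0$. For $t\ge-1$,

$$v_{t+1}=\nu\big((1-(1-\rho)k)v_t-\rho kv_{t-1}\big)+b.$$

When the characteristic roots $\lambda_1,\lambda_2$ are distinct, this gives

$$v_t-v_{t-1}=b\,\frac{\lambda_1^{t+1}-\lambda_2^{t+1}}{\lambda_1-\lambda_2},\qquad\lambda_i^2-\nu(1-(1-\rho)k)\lambda_i+\nu\rho k=0. \tag{9}$$

Take $k=\tau(1-\exp(i\varphi))$, so that $D$ is $\tau$-averaged. At $\nu=1$, the roots are $\lambda_2=O(k)$ and $\lambda_1=1-k-\rho k^2+O(k^3)$. Hence

$$|\lambda_1|^2=1+\tau^2\varphi^2\Big(2\rho-\frac{1-\tau}{\tau}\Big)+O(\varphi^3).$$

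Choose a small $\varphi>0$, and then $\nu<1$ close to $1$, so that $|\lambda_1|>1>|\lambda_2|$. By (9), $v_t\sim C_1\lambda_1^t$ with $C_1\ne0$. By (5),

$$x_{t+1}-x_t=(1-k-1/\nu)v_t+b/\nu.$$

The coefficient of $v_t$ is nonzero because $|1-k|\le1$. Therefore $x_t\sim C_2\lambda_1^t$ with $C_2\ne0$. ∎

### 5.4 A Convex Prior with Exponential Sensitivity

To prove Theorem 3(b), we make the divergent trajectory of Section 5.3 the derivative of a convergent one. Attia & Koren (2021) modified a convex function near its iterates to prove instability of Nesterov's method, and Bolte et al. (2022) found divergent derivatives for the heavy-ball method. Our construction is in the same spirit and uses standard convex interpolation (see Taylor et al., 2017).

**Step 1: Two Trajectories.** Take the example of Section 5.3 with $\tau=1/2$, and mark its trajectory with tildes. Since $\tilde p_t$ and $\tilde r_t$ equal $\frac12(1\pm\exp(i\varphi))\tilde v_t$, they are orthogonal and have norm at most $\|\tilde v_t\|$.

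Keep $\nu$, $b$ and $\rho$, and run the network again with a small real $k>0$. This denoiser is the proximal map of $g_0=\frac\gamma2\|\cdot\|^2$, where $\gamma=k/(1-k)$. The roots in (9) are now distinct and lie in $(0,1)$. The points $p_{-1}:=0,p_0,p_1,\dots$ therefore form a bounded, strictly increasing sequence along a ray. Hence

$$\eta_t:=\inf_{j\ne t}\|p_j-p_t\|>0\qquad(t\ge-1).$$

We set all other variables with index $-1$ to zero. Then $r_t=\nabla g_0(p_t)$ for all $t\ge-1$.

**Step 2: The Prior.** For numbers $\delta_t>0$ to be chosen and $|\delta|\le\delta_t$, put

$$p_{t,\delta}=p_t+\delta\tilde p_t,\qquad r_{t,\delta}=r_t+\delta\tilde r_t,\qquad g_{t,\delta}=g_0(p_t)+\delta\langle r_t,\tilde p_t\rangle.$$

We arrange that, for all admissible indices,

$$g_{j,\delta'}-g_{t,\delta}-\langle r_{t,\delta},p_{j,\delta'}-p_{t,\delta}\rangle\ge0. \tag{10}$$

For $j=t$, the left side is zero by orthogonality. For $j\ne t$ and $\delta=\delta'=0$, it equals $\frac\gamma2\|p_j-p_t\|^2\ge\frac\gamma4(\eta_t^2+\eta_j^2)$. If $\|\delta\tilde v_t\|\le1$ and $\|\delta'\tilde v_j\|\le1$, it differs from this value by at most $C(\|\delta\tilde v_t\|+\|\delta'\tilde v_j\|)$. The constant $C$ is independent of $t$ and $j$, because $(p_t,r_t)$ is bounded. So (10) holds once

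$$\delta_t\|\tilde v_t\|\le\min\{1,\gamma\eta_t^2/(4C)\}.$$

Define

$$g(x)=\sup_{t\ge-1,\ |\delta|\le\delta_t}\big\{g_{t,\delta}+\langle r_{t,\delta},x-p_{t,\delta}\rangle\big\}.$$

This function is finite and convex, and the term $t=-1$ makes it nonnegative. By (10), $r_{t,\delta}\in\partial g(p_{t,\delta})$. Equivalently, $\operatorname{prox}_g(v_t+\delta\tilde v_t)=p_t+\delta\tilde p_t$.

**Step 3: The Derivative.** All other operations in (4) are jointly linear in the state and $y$. By induction, the network with prior $g$ maps $(1+\delta)y$ to $x_T+\delta\tilde x_T$ whenever $|\delta|\le\min_{t<T}\delta_t$. Its Lipschitz constant is thus at least $\|\tilde x_T\|/\|y\|=\Omega(|\lambda_1|^T)$.

Finally, $\operatorname{prox}_g\circ P$ is a contraction for every input, so it has a fixed point. Theorem 3(a) then gives convergence when $\rho<1$. ∎

## 6 Further Thoughts on Normalized Perturbations

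Normalized SAM with a constant radius can stall away from the optimum (Si & Yun, 2023). The bound for $\beta=1$ in the appendix of the SADUN paper also keeps a term proportional to $\rho$. However, (4) normalizes the residual of the prior alone, and this need not vanish at a solution. Exact convergence is then possible.

**Proposition 2.** *Let the layers be tied, let $P$ be as in Section 2.1, and let $\beta\in(0,1]$ and $R>0$.*

*(a) Let $D$ be firmly nonexpansive, and let $D\circ P$ have a fixed point $z^*$ with $\|P(z^*)-z^*\|=R$. If $\rho(1-\beta+2\beta/R)<\sqrt2-1$, then $z_t$ converges to a fixed point of $D\circ P$ from every initial state.*

*(b) If $\rho(1-\beta+\beta/R)>1/2$, then some such instance fails to settle from some initial state.*

The proof is in Appendix A.5. For $\beta=1$, the critical radius over all initial states lies between $(\sqrt2-1)R/2$ and $R/2$. We have not determined the exact constant.

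## 7 Conclusion and Future Works

Under Assumption 1, the small-radius condition for sharpness-aware unfolding can be replaced by the thresholds in Table 1, and none of them can be raised. They give a grid search a justified range. For convex priors, the range with polynomially bounded sensitivity to the input is half the range of convergence. Open questions include the exact normalized threshold, ISTA steps between $1/L$ and $2/L$, and denoisers that change from layer to layer.

## References

Anonymous. SADUNs: Sharpness-aware deep unfolding networks for image restoration. Manuscript under double-blind review, n.d.

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

M. Becker, F. Altrock, and B. Risse. Momentum-SAM: Sharpness aware minimization without computational overhead. arXiv:2401.12033, 2024.

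J. Bolte, E. Pauwels, and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. *NeurIPS*, 2022.

V. Cevher and B. C. Vũ. A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators. *Set-Valued and Variational Analysis*, 2021.

X. Chen, J. Liu, Z. Wang, and W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 1977.

E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 1980.

K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing*, 2011.

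S. Hurault, A. Leclaire, and N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

J. Liang, J. Fadili, and G. Peyré. A multi-step inertial forward-backward splitting method for non-convex optimization. *NeurIPS*, 2016.

Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM Journal on Optimization*, 2020.

C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A*, 1989.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

D. Oikonomou and N. Loizou. Sharpness-aware minimization: General analysis and improved rates. arXiv:2503.02225, 2025.

V. Roulet, N. Boumal, and A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. *Information and Inference*, 2020.

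D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.

Y. Sun, B. Wohlberg, and U. S. Kamilov. An online plug-and-play algorithm for regularized image reconstruction. *IEEE Transactions on Computational Imaging*, 2019.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

W. Xie, T. Pethick, and V. Cevher. SAMPa: Sharpness-aware minimization parallelized. *NeurIPS*, 2024.

X. Xu, Y. Sun, J. Liu, B. Wohlberg, and U. S. Kamilov. Provable convergence of plug-and-play priors with MMSE denoisers. *IEEE Signal Processing Letters*, 2020.

G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.

## A Appendix

We use the following elementary fact twice.

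**Fact.** *If $(Y_j)$ is bounded and its second differences tend to zero, then so do its first differences.*

Indeed, for fixed $k$ we have $Y_{j+k}-Y_j=k(Y_{j+1}-Y_j)+o(1)$. Hence $\limsup_j\|Y_{j+1}-Y_j\|\le2\sup_j\|Y_j\|/k$ for every $k$.

### A.1 Proof of Theorem 1(a) and (b)

Let $0<\rho<1$. Translate coordinates so that $x^\circ=0$, which preserves $\mathcal C_\ell$. Put $w_t=X_t-X_{t-2}=d_t+d_{t-1}$. By (8), it suffices to prove $\sum\|d_t\|^2<\infty$ for (a), and $w_t\to0$ for (b).

**Step 1: A Two-Layer Energy.** For $t\ge1$, define

$$\begin{aligned}
E_t={}&e(v_t)+e(v_{t-1})+(1-\rho)\langle X_t,X_{t-1}\rangle_N+\tfrac\rho2\big(\|X_{t-1}\|_N^2+\|X_{t-2}\|_N^2\big)\\
&-\tfrac{1-\rho}2\|d_t\|^2+\tfrac\rho2\|d_{t-1}\|^2.
\end{aligned}$$

Let $t\ge2$ and $a=v_t-v_{t-2}=(1-\rho)w_t+\rho w_{t-1}$. Since $r_{t-2}=-d_{t-1}-NX_{t-1}$, inequality (2) gives

$$e(v_t)-e(v_{t-2})\le-\langle X_{t-1},a\rangle_N-\langle d_{t-1},a\rangle+\tfrac12\|a\|^2-\tfrac1{2\ell}\|p_t-p_{t-2}\|^2.$$

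Since $w_{t-1}=X_{t-1}-X_{t-3}$,

$$\langle X_{t-1},a\rangle_N=(1-\rho)\langle X_{t-1},X_t-X_{t-2}\rangle_N+\tfrac\rho2\big(\|X_{t-1}\|_N^2-\|X_{t-3}\|_N^2+\|w_{t-1}\|_N^2\big).$$

Since $a-d_{t-1}=(1-\rho)d_t+\rho d_{t-2}$ and $d_t-d_{t-2}=w_t-w_{t-1}$,

$$\tfrac12\|a\|^2-\langle d_{t-1},a\rangle=\tfrac{1-\rho}2\|d_t\|^2+\tfrac\rho2\|d_{t-2}\|^2-\tfrac12\|d_{t-1}\|^2-\tfrac{\rho(1-\rho)}2\|w_t-w_{t-1}\|^2.$$

Substituting both identities yields

$$E_t\le E_{t-1}-\tfrac{\rho(1-\rho)}2\|w_t-w_{t-1}\|^2-\tfrac\rho2\|w_{t-1}\|_N^2-\tfrac1{2\ell}\|p_t-p_{t-2}\|^2. \tag{11}$$

**Step 2: A Lower Bound for the Energy.** By Property 1,

$$e(v_{t-1})\ge\tfrac12\|d_t+NX_t\|^2\ge\tfrac12\|d_t\|^2+\langle d_t,X_t\rangle_N.$$

Hence $e(v_{t-1})+\langle X_t,X_{t-1}\rangle_N-\frac12\|d_t\|^2\ge\|X_t\|_N^2$. Use this with weight $1-\rho$ in $E_t$. Since $e\ge0$ and $h(v_t)\le(1-\rho)h(X_t)+\rho h(X_{t-1})$, we obtain

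$$E_t\ge e(v_t)+h(v_t)+\tfrac\rho2\|d_{t-1}\|^2\ge0. \tag{12}$$

All three subtracted terms in (11) are therefore summable.

**Step 3: Period Two.** Suppose that $\ell<\infty$. By (8),

$$Jw_{t+1}=p_t-p_{t-2}+\rho(w_t-w_{t-1}),$$

so $\sum\|w_t\|^2<\infty$.

Suppose instead that $e+h$ is coercive. Then (11) and (12) bound $v_t$ and $d_t$, and hence $X_t$. Also $w_{t+2}-w_t\to0$. Applying the Fact to the even and odd subsequences of $X_t$ gives $w_t\to0$. This proves (b).

**Step 4: Excluding Oscillation for $1/2\le\rho<\rho^\star(\ell)$.** Here $\ell<\infty$. By (7) and (8),

$$v_t-v_{t-1}=(1-2\rho)d_t+\rho w_t,\qquad p_t-p_{t-1}=-(J+2\rho I)d_t+Jw_{t+1}+\rho w_t.$$

We have $\|p_t-p_{t-1}\|\le\ell\|v_t-v_{t-1}\|$ and $J\succeq I$. Therefore

$$\big(1+2\rho-\ell(2\rho-1)\big)\|d_t\|\le\|Jw_{t+1}\|+\rho(\ell+1)\|w_t\|.$$

The coefficient on the left is positive because $\rho<\rho^\star(\ell)$. Step 3 now gives $\sum\|d_t\|^2<\infty$.

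**Step 5: The Range $\rho<1/2$, for Any $\ell$.** Let $t\ge1$ and now put $a=v_t-v_{t-1}=(1-\rho)d_t+\rho d_{t-1}$. By (1) and the convexity of $h$,

$$\begin{aligned}
e(v_t)-e(v_{t-1})&\le-\langle d_t,a\rangle-\langle X_t,a\rangle_N+\tfrac12\|a\|^2,\\
h(v_t)-h(v_{t-1})&\le\langle X_t,a\rangle_N-\rho\langle d_t,a\rangle_N.
\end{aligned}$$

Moreover,

$$\begin{aligned}
\tfrac12\|a\|^2-\langle d_t,a\rangle&=\tfrac{\rho^2}2\|d_t-d_{t-1}\|^2-\tfrac12\|d_t\|^2\le(\rho^2-\tfrac12)\|d_t\|^2+\rho^2\|d_{t-1}\|^2,\\
\langle d_t,a\rangle_N&\ge(1-\tfrac{3\rho}2)\|d_t\|_N^2-\tfrac\rho2\|d_{t-1}\|_N^2\ge\tfrac\rho2\big(\|d_t\|_N^2-\|d_{t-1}\|_N^2\big).
\end{aligned}$$

Thus the nonnegative quantity $F_t=e(v_t)+h(v_t)+\rho^2\|d_t\|^2+\frac{\rho^2}2\|d_t\|_N^2$ satisfies

$$F_t\le F_{t-1}-(\tfrac12-2\rho^2)\|d_t\|^2.$$

Summing over $t$ completes the proof of (a). ∎

### A.2 Proof of Theorem 2(a)

Here $2\rho\le\kappa\le1$. Take two trajectories with data $y$ and $y'$, and put $\xi=JW(y-y')$. In Steps 1 and 2, the symbols $X,d,v,p,r$ denote differences between the two trajectories.

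**Step 1: A Quadratic Energy.** Write $H_t=\|X_t\|_N^2$. By Lemma 1,

$$v_t=X_t-\rho d_t,\qquad p_t+\xi=JX_{t+1}-\rho d_t,\qquad r_t-\xi=-d_{t+1}-NX_{t+1}.$$

Use $\|JX\|^2\ge\|X\|^2+2\|X\|_N^2$ and $JX_{t+1}-X_t=Jd_{t+1}+NX_t$. This gives

$$\|p_t+\xi\|^2-\|v_t\|^2\ge\|X_{t+1}\|^2+2H_{t+1}-\|X_t\|^2-2\rho\langle d_t,d_{t+1}\rangle_J-2\rho\langle d_t,X_t\rangle_N. \tag{13}$$

We also have

$$\begin{aligned}
\|r_t-\xi\|^2&\ge\|d_{t+1}\|_J^2+H_{t+1}-H_t,\\
2\langle d_t,X_t\rangle_N&\le3H_t+H_{t-1},\\
2\langle d_t,d_{t+1}\rangle_J&=\|d_t\|_J^2+\|d_{t+1}\|_J^2-\|d_{t+1}-d_t\|_J^2.
\end{aligned}$$

Define $V_t=\|X_t\|^2+\rho\|d_t\|_J^2+(\kappa+4\rho)H_t+\rho H_{t-1}$. Combining these relations with (13) yields

$$\begin{aligned}
V_{t+1}-V_t&+(\kappa-2\rho)\|d_{t+1}\|_J^2+(2-4\rho)H_{t+1}+\rho\|d_{t+1}-d_t\|_J^2\\
&\le\|p_t+\xi\|^2+\kappa\|r_t-\xi\|^2-\|v_t\|^2.
\end{aligned}\tag{14}$$

**Step 2: Sensitivity.** By (3), $\|p_t\|^2+\kappa\|r_t\|^2\le\|v_t\|^2$. So the right side of (14) is at most $4\|\xi\|\|v_t\|+2\|\xi\|^2$. Since $\|v_t\|\le2\sqrt{V_t}$, we get

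$$\sqrt{V_{t+1}}\le\sqrt{V_t}+4\|\xi\|.$$

From the zero state, the vectors $X_{-1}$ and $X_0$ of Lemma 1 are linear in the data. Hence $\|X_t\|\le C(t+1)\|y-y'\|$, and (8) gives the Lipschitz bound.

**Step 3: Convergence.** Return to a single trajectory. Call $X^*$ *stationary* if $X^*=P(D(X^*))$. Such a point gives a constant solution of (7). A fixed point $z^*$ of $D\circ P$ provides one, namely $P(z^*)$.

Compare the trajectory with this constant solution, so that $\xi=0$. By (14) and (3), $V_t$ is nonincreasing, $X_t$ is bounded and $d_{t+1}-d_t\to0$. The Fact gives $d_t\to0$. By (7) and the continuity of $D$, every cluster point $\bar X$ of $X_t$ is stationary.

The energy relative to $\bar X$ is nonincreasing and tends to zero along a subsequence, so $X_t\to\bar X$. Thus $z_t=P^{-1}(v_t)\to D(\bar X)$, which is a fixed point of $D\circ P$. By (8), $x_t$ converges as well. ∎

### A.3 Proof of Theorem 3(a)

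Since $D\in\mathcal C_1$, Appendix A.1 gives $\sum\|d_t\|^2<\infty$. Take differences from any stationary point, so that $\xi=0$ and $\|p_t\|\le\|v_t\|$.

Inequality (13) holds for every $\rho\in(0,1)$. Combine it with $2\langle d_t,X_t\rangle_N\le H_t+\|d_t\|_N^2$. Then $U_t=\|X_t\|^2+2H_t$ satisfies

$$U_{t+1}\le U_t+C\big(\|d_t\|^2+\|d_{t+1}\|^2\big).$$

So $U_t$ converges, for every choice of stationary point. The trajectory is therefore bounded, and its cluster points are stationary because $d_t\to0$. Choosing a cluster point as the reference gives $U_t\to0$. The conclusion follows as in Step 3 of Appendix A.2. ∎

### A.4 Proof of Proposition 1

Put $q_t=z_t-v_t$. Since $x_t=z_t-\epsilon_t$ and $x_{t+1}=p_t-\epsilon_t$,

$$\|x_{t+1}\|^2-\|x_t\|^2=\|p_t\|^2-\|z_t\|^2+2\langle\epsilon_t,q_t+r_t\rangle. \tag{15}$$

This identity also holds after a common translation of $x$, $z$ and $p$, and for differences of two trajectories.

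**Step 1: Sharp Growth.** By the null space property and compactness of the unit sphere, there are $c,C>0$ such that $\|u_{S^c}\|_1-\|u_S\|_1+C\|u\|_N\ge c\|u\|$ for all $u$ and all $|S|\le s$. Hence, for every $s$-sparse $x^\star$,

$$\|x^\star+u\|_1-\|x^\star\|_1\ge c\|u\|-C\|u\|_N. \tag{16}$$

**Step 2: One Layer.** Write $\theta_t=\theta_0\gamma^t$ with $\gamma\ge1/2$. Let $u=v_t-x^\star$ and $\omega_t=\|x_t-x^\star\|$. We have $q_t=Nu$ and $r_t\in\theta_t\partial\|\cdot\|_1(p_t)$. Therefore

$$\|z_t-x^\star\|^2\ge\|p_t-x^\star\|^2+\|q_t\|^2+\|r_t\|^2+2\|u\|_N^2+2\theta_t\big(\|p_t\|_1-\|x^\star\|_1\big).$$

Together with (15), this gives

$$\omega_{t+1}^2-\omega_t^2\le-2\|u\|_N^2-2\theta_t\big(\|p_t\|_1-\|x^\star\|_1\big)+2\|\epsilon_t\|^2.$$

Now apply (16), the bound $2C\theta_t\|u\|_N-2\|u\|_N^2\le C^2\theta_t^2/2$, and

$$\|p_t\|_1\ge\|v_t\|_1-n\theta_t,\qquad\|\epsilon_t\|\le2\rho\sqrt n\,\theta_t,\qquad\|u\|\ge\omega_{t+1}-(1+2\rho)\sqrt n\,\theta_t.$$

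The result is

$$\omega_{t+1}^2+2c\theta_t\omega_{t+1}\le\omega_t^2+K\theta_t^2,\qquad K=2n+\tfrac{C^2}2+2c(1+2\rho)\sqrt n+8\rho^2n.$$

**Step 3: Induction.** Let $R=K/c$. Choose $\gamma\in[1/2,1)$ with $R^2\gamma^2+2cR\gamma\ge R^2+K$, which is possible because the inequality is strict at $\gamma=1$. Then $\omega_t\le R\theta_t$ implies $\omega_{t+1}\le R\theta_{t+1}$. Taking $\theta_0=\sqrt s\,B/R$ starts the induction. ∎

### A.5 Proof of Proposition 2

**Part (a).** The residual $r^*=P(z^*)-z^*$ is the same at all fixed points, by (3) and the nonexpansiveness of $P$. Put $K=\rho(1-\beta+2\beta/R)$, and let all symbols denote differences from the constant trajectory at $z^*$.

For nonzero vectors $a$ and $b$ we have $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. This also holds for $a=0$ under our convention. Hence $\|\epsilon_t\|\le K\|r_{t-1}\|$.

Both $P$ and $D$ are firmly nonexpansive, so $\|p_t\|^2\le\|z_t\|^2-\|q_t\|^2-\|r_t\|^2$. By (15),

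$$\begin{aligned}
\|x_{t+1}\|^2-\|x_t\|^2&\le-\|q_t-\epsilon_t\|^2-\|r_t\|^2+\|\epsilon_t\|^2+2\langle\epsilon_t,r_t\rangle\\
&\le-\|q_t-\epsilon_t\|^2-(1-K)\|r_t\|^2+(K+K^2)\|r_{t-1}\|^2.
\end{aligned}$$

So the energy $\|x_t\|^2+(K+K^2)\|r_{t-1}\|^2$ decreases in each layer by at least $\|q_t-\epsilon_t\|^2+(1-2K-K^2)\|r_t\|^2$. The last coefficient is positive because $K<\sqrt2-1$. The differences $r_t$, $\epsilon_t$ and $q_t$ therefore tend to zero, and so does $x_t-x_{t+1}=q_t+r_t$.

The original sequence $z_t$ is bounded, and by (5) its cluster points are fixed points of $D\circ P$. The energy relative to one of them is nonincreasing and tends to zero along a subsequence. This proves convergence.

**Part (b).** Choose $\rho'$ with

$$\max\{1/2,\rho(1-\beta)\}<\rho'<\rho(1-\beta+\beta/R).$$

Take $k$ from Section 5.3 for $\tau=1/2$ and radius $\rho'$. The largest root modulus in (9) exceeds $1$ at $\nu=1$ and is $0$ at $\nu=0$. So for some $\nu\in(0,1)$ there is a root $\lambda$ with $|\lambda|=1$.

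On $\mathbb R\times\mathbb C$, let $D(u,u')=(0,(1-k)u')$ and $P(z)=\nu z+(R,0)$. Then $D$ is firmly nonexpansive, $z^*=0$ and $\|r^*\|=R$.

Consider $v_t=(R,a\lambda^t)$ for $t\in\mathbb Z$. Its residuals have the constant norm $\sqrt{R^2+a^2|k|^2}$. We can therefore choose $a>0$ so that the rule in (4) gives $\epsilon_t=\rho'r_{t-1}$. Because $\lambda$ is a root in (9), this sequence is a trajectory of (4). Along it, $\|x_{t+1}-x_t\|=a\,|1-k-1/\nu|$ is a positive constant. ∎
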